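# A SHORT PROOF OF HAGGSTROM'S THEOREM ON MINIMIZING CONTROL VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** An experimenter moves through a tree of stages. At stage $a$ he may stop and pay a random loss $Z_a\ge 0$, or perform one of $m$ experiments and pass to one of the stages $a1,\dots,am$. A rule which uses only the information gathered so far, and which stops almost surely, is called a *control variable* (cv). Let $X_a$ be the essential infimum of the conditional expected losses attainable from stage $a$. There is a natural candidate $t^*$ for the best rule: stop if $X_a=Z_a$, and otherwise choose the first experiment $j$ for which $E(X_{aj}\mid F_a)$ is smallest.

The main theorem of Haggstrom [3] (Theorems 4.1 and 4.3 there) concerns integrable losses. It says that $t^*$ minimizes the expected loss if it stops almost surely, and that it does stop if the losses at depth $n$ are bounded below by constants $r_n\to\infty$. The case $m=1$ is the optimal stopping problem of Snell [11]. Extensions to other partially ordered sets were given by Krengel and Sucheston [6] and by Mandelbaum and Vanderbei [7].

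The proof in [3] rests on the equation

$$X_a=\min\,[Z_a,\ \min_j E(X_{aj}\mid F_a)]. \tag{1}$$

To obtain (1), one pastes rules together until their conditional losses decrease to the essential infimum, and then passes to the limit. Termination of $t^*$ is proved separately, by constructing a filtration along $t^*$ and applying the martingale convergence theorem. The standard treatments of the case $m=1$ in [1], [8] and [10] also go through a monotone optimizing sequence and (1).

Section 3 shows that all of this can be omitted. The proof there uses only the inequality $\ge$ in (1), which comes directly from the definition of $X_a$. Summing it over the tree gives a single estimate, from which optimality and termination both follow. No optimizing sequence is constructed and no martingale theorem is used. The losses need not be integrable, and the condition on the constants $r_n$ is weakened to $\min_{|a|=n}Z_a\to\infty$ a.e., where $|a|$ is the depth of $a$.

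Section 4, which is not needed for the main theorem, recovers the other general characterizations in [3]. These are equation (1), the description of all minimizing rules when the minimal expected loss is finite, and, for $m=1$, the identification of $\{X_n\}$ with Snell's maximal regular generalized submartingale. The results of [3] on truncation and on the form of Bayes tests are not considered.

**2. Preliminaries.** We use the model of [3]. Let $A$ be the set of finite sequences from $\{1,\dots,m\}$, including the empty sequence $\varnothing$, and let $A^*$ be the set of infinite sequences. We write $|a|$ for the length of $a$, $aj$ for $a$ followed by $j$, and $a\le b$ when $a$ is an initial segment of $b$.

On a probability space $(\Omega,F,P)$ we are given $\sigma$-fields $F_a\subset F$, $a\in A$, increasing with $a$, and $F_a$-measurable random variables (rv's) $Z_a$ with values in $[0,\infty]$. We abbreviate $E(\,\cdot\mid F_a)$ to $E_a$, write $I_H$ for the indicator of $H$, and put $0\cdot\infty=0$. Relations between rv's are understood to hold a.e.

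A *cv* is a map $t:\Omega\to A\cup A^*$ such that $t\in A$ a.e. and

$$\{t=b\}\in F_b,\qquad \{t\ge bj\}\in F_b\qquad (b\in A,\ 1\le j\le m). \tag{2}$$

Let $T_a$ be the class of cv's with $t\ge a$. For a map $t\ge a$, condition (2) has to be checked only for $b\ge a$, since the other sets are empty or equal to $\Omega$. Put $Z_t=Z_a$ on $\{t=a\}$ and $Z_t=\infty$ on $\{t\in A^*\}$. A cv is *minimizing* if it minimizes $EZ_t$ over $T_\varnothing$.

Every nonempty family of $F_a$-measurable rv's has a greatest a.e. lower bound, its *essential infimum*. This can be taken to be the infimum of a countable subfamily, and hence $F_a$-measurable ([8], Proposition VI-1-1). Define

$$X_a=\operatorname*{ess\,inf}_{t\in T_a}E_aZ_t,\qquad C_a=\min_j E_aX_{aj}.$$

The constant cv $a$ shows that $X_a\le Z_a$, and we choose versions for which this holds everywhere.

The rule $t^*$ starts at $\varnothing$. On reaching $a$ it stops if $X_a=Z_a$. Otherwise it moves to $aj$, where $j$ is the least index with $E_aX_{aj}=C_a$. If it never stops, its value is the infinite sequence it follows. Induction on $|b|$ shows that $t^*$ satisfies (2), so it is a cv exactly when $t^*\in A$ a.e.

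The results below extend to losses bounded below by an integrable rv $U$. Indeed, we may take $U\le0$ and replace $Z_a$ by $Z_a-E_aU\ge\max(Z_a,0)$. For $t\in T_a$ we have $E_a\sum_b I_{\{t=b\}}E_bU=E_aU$. Hence $Z_a$, $E_aZ_t$, $X_a$ and each $E_aX_{aj}$ are all shifted by the same finite rv $-E_aU$, and $t^*$ is unchanged.

**3. Minimizing control variables.** The following lemma and theorem make up the whole proof.

LEMMA 3.1. *For each $a$ in $A$, $X_a\ge\min(Z_a,C_a)$.*

PROOF. Let $t\in T_a$. On $\{t=a\}$ we have $E_aZ_t=Z_a$. Given $j$, let $s$ equal $t$ on the $F_a$-set $\{t\ge aj\}$ and equal $aj$ elsewhere. Then $s\in T_{aj}$, so on that set

$$E_aZ_t=E_aZ_s=E_aE_{aj}Z_s\ge E_aX_{aj}\ge C_a.$$

Thus $\min(Z_a,C_a)$ is a lower bound for every $E_aZ_t$ with $t\in T_a$. ∎

THEOREM 3.1. *Suppose that either*

(i) $t^*\in A$ *a.e., or*

(ii) $\min_{|a|=n}Z_a\to\infty$ *a.e. as $n\to\infty$.*

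*Then $t^*$ is a minimizing cv, $E_\varnothing Z_{t^*}=X_\varnothing$, and $EZ_{t^*}=EX_\varnothing$.*

PROOF. By the lemma, $X_a\ge C_a$ wherever $X_a<Z_a$. The definition of $t^*$ therefore gives

$$X_a=Z_a\ \text{ on }\{t^*=a\},\qquad X_a\ge E_aX_{aj}\ \text{ on }\{t^*\ge aj\}. \tag{3}$$

These $m+1$ sets belong to $F_a$ and partition $\{t^*\ge a\}$, so

$$E_\varnothing(I_{\{t^*\ge a\}}X_a)\ge E_\varnothing(I_{\{t^*=a\}}Z_a)+\sum_jE_\varnothing(I_{\{t^*\ge aj\}}X_{aj}).$$

Applying this at the depths $0,1,\dots,n-1$ in turn, we obtain

$$X_\varnothing\ge E_\varnothing(I_{\{|t^*|<n\}}Z_{t^*})+\sum_{|a|=n}E_\varnothing(I_{\{t^*\ge a\}}X_a). \tag{4}$$

Let $R_n=\inf_{|b|\ge n}Z_b$, which increases to a limit $R$. If $|a|=n$, then $Z_t\ge R_n$ for every $t\in T_a$, so $X_a\ge E_aR_n$. The sum in (4) is therefore at least $E_\varnothing(I_{\{t^*\in A^*\}}R_n)$. By monotone convergence,

$$X_\varnothing\ge E_\varnothing\big(I_{\{t^*\in A\}}Z_{t^*}+I_{\{t^*\in A^*\}}R\big). \tag{5}$$

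Under (ii) we have $R=\infty$, so (5) forces $t^*\in A$ a.e. on $\{X_\varnothing<\infty\}$. On the complement, $X_\varnothing=Z_\varnothing$ and $t^*=\varnothing$. Thus $t^*$ is a cv under either hypothesis. Now (5) and the definition of $X_\varnothing$ give

$$E_\varnothing Z_{t^*}\le X_\varnothing\le E_\varnothing Z_t\qquad\text{for every cv } t.$$

Taking $t=t^*$ gives $E_\varnothing Z_{t^*}=X_\varnothing$, and taking expectations gives the other assertions. ∎

Case (i) contains Theorems 3.1(a) and 4.1 of [3]. Case (ii) contains Theorem 4.3 and Corollary 3.1 of [3], the latter of which was deduced there from an existence theorem of Snell. Applied to the subtree with root $a$, the theorem gives the corresponding statements for $T_a$.

In sequential experimental design, $Z_a$ is a nonnegative posterior risk plus the total cost of the experiments performed. If each experiment costs at least $c>0$, then $Z_a\ge c|a|$ and (ii) holds. Hence $t^*$, combined with Bayes terminal decisions when these exist, is a Bayes procedure.

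We now compare the proof with earlier work. The argument for Lemma 3.1 is the usual easy half of (1), and (4) is the induction of [3] with an inequality in place of an equality. Iterating a one-sided inequality is familiar from negative dynamic programming (Strauch [12]) and from policy improvement (see Kolodko and Schoenmakers [5] for finite-horizon stopping). What is added here is the observation that the other half of (1) is never needed, and that the remainder in (4) already proves termination. A different economy is made by Pennanen and Perkkiö [9], who prove existence theorems for optimal stopping without Snell's envelope, but by means of the Banach–Alaoglu and Krein–Milman theorems.

To see that (1) has not been used implicitly, replace each $T_a$ in the definition of $X_a$ by the class of constant cv's $b\ge a$. This class is not closed under pasting. Nevertheless Lemma 3.1 holds, since a constant $b\ge aj$ is itself available at $aj$, and the derivation of (5) is unchanged. Equation (1), however, can now fail. Take $m=1$ and label the stages $0,1,2,\dots$. Let $F_0$ be trivial and $H\in F_1$ have probability $\frac12$. Put $Z_0=1$, $Z_1=2I_H$, and $Z_n=2-2I_H$ for $n\ge2$. Then $X_0=1$, whereas $X_1=0$.

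**4. The recursion equation and the nondesign case.** For the remaining characterizations we do need to paste rules together. The standard choice of an $\epsilon$-good rule in part (a) below is enough. We define $X_s$ for a cv $s$ in the same way as $Z_s$.

LEMMA 4.1. *Let $a\in A$.*

(a) *For each $\epsilon>0$ there is a cv $u_a\in T_a$ with $E_aZ_{u_a}\le X_a+\epsilon$. Consequently $EX_a=\inf_{t\in T_a}EZ_t$.*

(b) *$X_a\le E_aX_s$ for every $s\in T_a$.*

(c) *$X_a=\min(Z_a,C_a)$, and $C_a$ is the essential infimum of $E_aZ_t$ over all cv's $t>a$.*

PROOF. (a) Write $X_a=\inf_kE_aZ_{t_k}$ with $t_k\in T_a$. Let $K$ be the least $k$ for which $E_aZ_{t_k}\le X_a+\epsilon$, with $K=1$ on the null set where there is none. Since $K$ is $F_a$-measurable, $u_a=t_K$ belongs to $T_a$ and has the required property.

(b) Let $u=u_b$ on $\{s=b\}$ for each $b\ge a$, and let $u=s$ on $\{s\in A^*\}$. For $c\ge a$ the sets

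$$\{u=c\}=\bigcup_{a\le b\le c}\{s=b,\ u_b=c\},\qquad \{u\ge cj\}=\{s\ge cj\}\cup\bigcup_{a\le b\le c}\{s=b,\ u_b\ge cj\}$$

belong to $F_c$. Also $u\in A$ a.e., so $u\in T_a$. Hence

$$X_a\le E_aZ_u=\sum_{b\ge a}E_a(I_{\{s=b\}}E_bZ_{u_b})\le E_aX_s+\epsilon,$$

and $\epsilon$ is arbitrary.

(c) Part (b) with $s=aj$ gives $X_a\le C_a$. Together with $X_a\le Z_a$ and Lemma 3.1, this proves the first assertion. The proof of Lemma 3.1 shows that $E_aZ_t\ge C_a$ whenever $t>a$. In the other direction, $u_{aj}>a$ and $E_aZ_{u_{aj}}\le E_aX_{aj}+\epsilon$ for each $j$. ∎

By (c), $t^*$ stops at a stage $a$ which it has reached exactly when $Z_a\le\operatorname{ess\,inf}_{t>a}E_aZ_t$. This is the description given in Theorems 3.2 and 4.2 of [3].

The next theorem is a criterion of a familiar kind; compare Dubins and Savage [2] and Proposition 1.6 of [4].

THEOREM 4.1. *Suppose that $\inf_tEZ_t<\infty$. A cv $t$ is minimizing if and only if, for all $a$ and $j$,*

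$$X_a=Z_a\ \text{ on }\{t=a\},\qquad X_a=E_aX_{aj}\ \text{ on }\{t\ge aj\}. \tag{6}$$

*If $m=1$ and a minimizing cv $t$ exists, then $t^*\le t$ and $t^*$ is minimizing.*

PROOF. The derivation of (5) used only (3). So (6) gives $EZ_t\le EX_\varnothing$, and $t$ is minimizing.

Conversely, let $t$ be minimizing and put

$$e_n=E(I_{\{|t|<n\}}X_t)+\sum_{|a|=n}E(I_{\{t\ge a\}}X_a).$$

Since $X_a\le E_aX_{aj}$, the sequence $e_n$ is nondecreasing. Replacing $t$ by $a$ outside $\{t\ge a\}$ shows that $X_a\le E_aZ_t$ on $\{t\ge a\}$. Hence, using Lemma 4.1(a) for the last equality,

$$EX_\varnothing=e_0\le e_n\le E(I_{\{|t|<n\}}X_t+I_{\{|t|\ge n\}}Z_t)\le EZ_t=EX_\varnothing<\infty.$$

Equality therefore holds throughout, for every $n$. As $X_t\le Z_t$, this gives the first condition in (6). The second follows from

$$0=e_{n+1}-e_n=\sum_{|a|=n}\sum_jE\big(I_{\{t\ge aj\}}(E_aX_{aj}-X_a)\big),$$

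in which every integrand is nonnegative.

If $m=1$, then $t^*$ is the first stage at which $X_a=Z_a$. Thus (6) gives $t^*\le t$, and case (i) of Theorem 3.1 applies. ∎

From now on let $m=1$, and identify each stage with its length. By Lemma 4.1(c), condition (6) says that $Z_n\le C_n$ on $\{t=n\}$ and $Z_n\ge C_n$ on $\{t>n\}$. Theorem 4.1 therefore contains Theorems 3.1(b) and 3.4 of [3].

Following Snell, call an adapted sequence $\{Y_n\}$ a *regular generalized submartingale* if, for every cv $t$, $EY_t$ exists (possibly infinite) and $Y_n\le E_nY_t$ on $\{t\ge n\}$ for all $n$.

THEOREM 4.2. *For $m=1$, $\{X_n\}$ is the largest regular generalized submartingale such that $X_n\le Z_n$ for all $n$.*

PROOF. The sequence $\{X_n\}$ is nonnegative, and Lemma 4.1(b) with $s=\max(t,n)$ shows that it is regular. If $\{Y_n\}$ is regular and $Y_n\le Z_n$ for all $n$, then $Y_n\le E_nY_t\le E_nZ_t$ for every $t\in T_n$. Hence $Y_n\le X_n$. ∎

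This is Theorem 3.5 of [3], whose proof there appeals to a theorem of [11] and uses the integrability of the $Z_n$. A remark following that proof leaves open whether some such assumption is necessary. The argument above shows that, for losses bounded below by an integrable rv, none is.
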